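\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title[MINIMAL NORM SELECTION FOR THE REGULARIZED NEWTON DYNAMIC]
{A SHORT PROOF OF MINIMAL NORM SELECTION FOR THE REGULARIZED NEWTON DYNAMIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a closed convex proper function $\Phi$ that attains its minimum on a
real Hilbert space, a constant $\lambda>0$, and the controlled Newton system
\begin{align*}
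 & v(t)\in\partial\Phi(x(t)),\\
 & \lambda\dot x(t)+\dot v(t)+v(t)+\eps(t)x(t)=0.
\end{align*}
Abbas proved that, for a class of slowly vanishing controls $\eps$ and when
$\Phi(0)$ is finite, $x(t)$ tends weakly to the minimizer of least norm. We
prove this theorem directly, by differentiating one squared distance and
checking a sign inside and outside a ball. The proof gives strong convergence,
requires nothing of $\Phi(0)$, and uses only $\eps(t)\to0$ and
$\int_0^{+\infty}\eps(t)\,dt=+\infty$. It also applies to maximal monotone
operators.
\end{abstract}

\maketitle

\section{Introduction}

We work in a real Hilbert space $\HH$, whose inner product and norm are denoted
by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let
$\Phi:\HH\to\R\cup\{+\infty\}$ be closed, convex and proper, with
$C=\argmin\Phi\neq\emptyset$. The set $C$ is closed and convex, so it has a
unique element of least norm,
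\[
p=\proj_C0 .
\]

The regularized Newton dynamic of Attouch and Svaiter \cite{AS} is the case
$\eps\equiv0$ of the system
\begin{subequations}\label{sys}
\begin{align}
 & v(t)\in\partial\Phi(x(t)),\label{sys-a}\\
 & \lambda\dot x(t)+\dot v(t)+v(t)+\eps(t)x(t)=0,\label{sys-b}
\end{align}
\end{subequations}
in which $\lambda>0$ is fixed. Its trajectories converge weakly to a point of
$C$ that depends on the initial state. Abbas \cite{Ab} added the Tikhonov term
$\eps(t)x(t)$ and showed that a suitable slow control makes this weak limit
equal to $p$. Her main result, \cite[Theorem 3.2]{Ab}, is restated in full as
Corollary \ref{cor} below.

Let us review the available routes to it. Put $\mu=1/\lambda$,
$\alpha=\mu\eps$ and $y=x+\mu v$. Then $x=\prox_{\mu\Phi}y$, and
\begin{equation}\label{halpern}
\dot y+y=(1-\alpha)\prox_{\mu\Phi}y .
\end{equation}
In \cite{Ab}, Fenchel duality turns \eqref{halpern} into a gradient system with
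two potentials. A theorem of Attouch and Czarnecki \cite{AC} then gives the weak
convergence of $y$. The limit is identified from an optimality condition, and a
separate energy estimate transfers the convergence to $x$.

Later results on nonexpansive maps also apply to \eqref{halpern}, and give strong
convergence for the controls considered in \cite{Ab}. The proof of May
\cite[Theorem 3.1]{May} bounds the trajectory, obtains $\dot y\to0$ by comparing
time translates, examines the weak cluster points, and ends with a Gronwall
argument. Bo\c{t}, Grad, Meier and Staudigl \cite[Theorem 3.4]{BGMS} rescale time
and invoke a theorem of Cominetti, Peypouquet and Sorin \cite{CPS} on controls of
bounded variation.

The shortest route that we can assemble from the literature uses the same
rescaling. In the time variable $\int(1-\alpha)\,dt$, equation \eqref{halpern}
becomes the Tikhonov-regularized gradient flow of the Moreau envelope of
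$\mu\Phi$. One can then apply \cite[Theorem 2]{CPS}, whose proof relies on the
convergence of the curve of Tikhonov minimizers. This route already reaches the
conclusion of our Theorem \ref{main}, so our contribution there is the proof.

We argue on \eqref{sys} itself. For $h=\|y-p\|^2$, a difference of two squares
gives, for large $t$,
\[
\dot h+\alpha h\le\alpha\bigl(\|p\|^2-\|x\|^2\bigr)-2\mu\bigl(\Phi(x)-\min\Phi\bigr)
+\alpha^2\|p\|^2 .
\]
Take a ball centered at the origin, of radius slightly less than $\|p\|$. Outside
it, the first term on the right is at most a small multiple of $\alpha$. Inside
it, $\Phi-\min\Phi$ is bounded away from zero, so the second term absorbs the
first. Hence $h\to0$, and $h$ controls $x-p$ and $v$ at once. No proximal
mapping, Moreau envelope, change of time or Tikhonov curve is involved, and we
study neither the velocity nor the cluster points of the trajectory. Apart from
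the existence of $p$, the only fact we quote is that a closed convex function
attains its infimum on a closed ball.

The variable $y$ comes from \cite{AS}, and the plan of bounding
$\dot h+\alpha h$ by $o(\alpha)$ is that of \cite{CPS}. Distinguishing cases by
the position of the trajectory relative to the ball of radius $\|p\|$ is familiar
from inertial Tikhonov dynamics, see \cite{ACR}. Here a slightly smaller ball
lets us make the distinction at each instant separately.

Section \ref{s2} fixes the notion of solution. Section \ref{s3} contains the
proof, and explains the role of the integrability hypothesis of \cite{Ab}.
Section \ref{s4} extends the argument to maximal monotone operators, and Section
\ref{s5} mentions two further directions.

\section{Strong Global Solutions}\label{s2}

\subsection{Notion of solution}

The control $\eps:\R_+\to\R_+$ is always assumed to be locally integrable. As in
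\cite{Ab}, a \emph{strong global solution}, or \emph{trajectory}, of \eqref{sys}
is a pair of locally absolutely continuous functions $x,v:[0,+\infty[\,\to\HH$
that satisfy \eqref{sys-a} for every $t$ and \eqref{sys-b} for almost every $t$.
Exactly one trajectory starts from each point of the graph of $\partial\Phi$
\cite[Theorem 2.1]{Ab}. We do not use this fact, since our statements concern an
arbitrary given trajectory.

\subsection{Reformulation of the equation}

From now on we write
\[
\mu=\frac1\lambda,\qquad\alpha=\mu\eps,\qquad w=\mu v,\qquad y=x+w,
\]
and we usually omit the variable $t$. Multiplied by $\mu$, equation
\eqref{sys-b} reads
\begin{equation}\label{ydot}
\dot y=-w-\alpha x .
\end{equation}

\section{Asymptotic analysis and strong convergence}\label{s3}

Adding a constant to $\Phi$ leaves \eqref{sys} unchanged, so we normalize
$\min\Phi=0$, as in \cite{Ab}. Given a trajectory, we consider the locally
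absolutely continuous function
\[
h(t)=\|y(t)-p\|^2,\qquad p=\proj_C0 .
\]

\subsection{A preliminary computation}

\begin{lem}\label{lem}
For every $t\ge0$,
\begin{equation}\label{lower}
h\ge\|x-p\|^2+\|w\|^2+2\mu\Phi(x).
\end{equation}
For almost every $t$ such that $\alpha(t)\le1$,
\begin{equation}\label{key}
\dot h+\alpha h\le\alpha\bigl(\|p\|^2-\|x\|^2\bigr)-2\mu\Phi(x)+\alpha^2\|p\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Since $v\in\partial\Phi(x)$ and $\Phi(p)=0$, we have
\begin{equation}\label{subgrad}
\langle w,x-p\rangle\ge\mu\Phi(x).
\end{equation}
Expanding $h=\|(x-p)+w\|^2$ gives \eqref{lower}. Next, by \eqref{ydot} and
$y-p=(w-p)+x$,
\begin{align*}
\dot h+\alpha h
&=\alpha\langle y-p,\;y-p-2x\rangle-2\langle w,y-p\rangle\\
&=\alpha\bigl(\|w-p\|^2-\|x\|^2\bigr)-2\langle w,x-p\rangle-2\|w\|^2 .
\end{align*}
Expand $\|w-p\|^2$ and use $-2\alpha\langle w,p\rangle\le\|w\|^2+\alpha^2\|p\|^2$.
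This yields
\begin{equation}\label{raw}
\dot h+\alpha h\le\alpha\bigl(\|p\|^2-\|x\|^2\bigr)-2\langle w,x-p\rangle
-(1-\alpha)\|w\|^2+\alpha^2\|p\|^2 ,
\end{equation}
and \eqref{key} follows from \eqref{subgrad} and $\alpha\le1$.
\end{proof}

\subsection{Selection of the minimizer of least norm}

\begin{thm}\label{main}
Let $\Phi:\HH\to\R_+\cup\{+\infty\}$ be closed and convex, with
$C=\Phi^{-1}(0)\neq\emptyset$, and let $\lambda>0$. Suppose that
\[
\lim_{t\to+\infty}\eps(t)=0,\qquad\int_0^{+\infty}\eps(t)\,dt=+\infty .
\]
Then every trajectory of \eqref{sys} satisfies, as $t\to+\infty$,
\[
x(t)\to\proj_C0,\qquad y(t)\to\proj_C0,\qquad v(t)\to0
\]
strongly in $\HH$, and $\Phi(x(t))\to0$.
\end{thm}

\begin{proof}
By \eqref{lower}, it suffices to show that $h(t)\to0$. Fix $\delta>0$ and set
\[
B=\{z\in\HH:\ \|z\|^2\le\|p\|^2-\delta\}.
\]
This set, which may be empty, is weakly compact. It does not meet $C$, because
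$p$ has least norm in $C$. Thus the weakly lower semicontinuous function $\Phi$
is positive on $B$, and there is a constant $c>0$ with $\Phi\ge c$ on $B$.
Choose $T$ such that
\[
\alpha(t)\le1\quad\text{and}\quad\alpha(t)\|p\|^2\le\min\{\delta,2\mu c\}
\qquad\text{for all }t\ge T .
\]
For $t\ge T$ we then have $\alpha^2\|p\|^2\le\alpha\delta$, and
\[
\alpha\bigl(\|p\|^2-\|x\|^2\bigr)-2\mu\Phi(x)\le
\begin{cases}
\alpha\|p\|^2-2\mu c\le0 & \text{if }x(t)\in B,\\
\alpha\delta & \text{if }x(t)\notin B.
\end{cases}
\]
So \eqref{key} gives $\dot h+\alpha h\le2\alpha\delta$ almost everywhere on
$[T,+\infty[$. In other words, $(h(t)-2\delta)\exp\bigl(\int_T^t\alpha\bigr)$ is
nonincreasing there, whence
\begin{equation}\label{end}
h(t)\le2\delta+h(T)\exp\Bigl(-\int_T^t\alpha(s)\,ds\Bigr)\qquad(t\ge T).
\end{equation}
The integral tends to $+\infty$, so $\limsup_{t\to+\infty}h(t)\le2\delta$. As
$\delta>0$ is arbitrary, $h(t)\to0$.
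\end{proof}

The theorem of Abbas is a special case. In its statement, $\Phi^*$ is the Fenchel
conjugate of $\Phi$, $\sigma_C$ is the support function of $C$, and $R(N_C)$ is
the union of the normal cones to $C$.

\begin{cor}[{Abbas, \cite[Theorem 3.2]{Ab}}]\label{cor}
Let $\Phi$ and $\lambda$ be as in Theorem \ref{main}, and assume:
\begin{itemize}
\item $(\HH_1)_\eps$ \ for each $q\in R(N_C)$,
\[
\int_0^{+\infty}\Bigl[\mu\Phi^*\Bigl(\frac{\eps(t)q}{\mu}\Bigr)
-\sigma_C(\eps(t)q)+\frac12\|\eps(t)q\|^2\Bigr]dt<+\infty;
\]
\item $(\HH_2)_\eps$ \ the control $\eps$ is $C^1$, Lipschitz continuous and
nonincreasing, tends to $0$, has infinite integral, and satisfies
$\dot\eps\ge-k\eps^2$ for some $k\ge0$.
\end{itemize}
Then, along every trajectory, $y(t)\rightharpoonup\proj_C0$. If in addition
$\Phi(0)<+\infty$, then $x(t)\rightharpoonup\proj_C0$, while $v(t)$ and
$x(t)-y(t)$ tend strongly to $0$.
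\end{cor}

\begin{proof}
Both conditions on $\eps$ in Theorem \ref{main} are part of $(\HH_2)_\eps$.
\end{proof}

\begin{rem}
Theorem \ref{main} also contains \cite[Theorem 3.3]{Ab}, where strong convergence
is obtained when $\nabla\Phi$ is $L$-Lipschitz and $\mu L<1$.
\end{rem}

\begin{rem}
Neither condition on $\eps$ in Theorem \ref{main} can be omitted. For
$\Phi\equiv0$ we have $p=0$ and $x(t)=x(0)\exp(-\int_0^t\alpha)$, so the integral
must diverge. For $\Phi(z)=\frac12(z-1)^2$ on $\R$ and a constant $\eps>0$, there
is a stationary trajectory with $x=1/(1+\eps)\neq p$.
\end{rem}

\subsection*{The role of the condition $(\HH_1)_\eps$}

This condition was not needed above. When it holds, the Fenchel inequality, used
as in \cite{AC}, can replace the ball $B$. This gives a second way to conclude,
with no compactness argument and with an explicit bound.

Since $p=\proj_C0$, the vector $q=-\mu p$ is normal to $C$ at $p$, and
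$\sigma_C(\eps q)=-\alpha\|p\|^2$. The corresponding integrand in
$(\HH_1)_\eps$ is
\[
G=\mu\Phi^*(-\eps p)+\alpha\|p\|^2+\tfrac12\alpha^2\|p\|^2 ,
\]
which is nonnegative because $\Phi^*(-\eps p)\ge-\eps\|p\|^2$. Insert in
\eqref{key} the two inequalities
\[
\|p\|^2-\|x\|^2\le2\|p\|^2-2\langle p,x\rangle,\qquad
\langle-\eps p,x\rangle-\Phi(x)\le\Phi^*(-\eps p).
\]
The result is $\dot h+\alpha h\le2G$. Hence, if $\alpha\le1$ on $[T,+\infty[$,
\[
h(t)\le h(T)\,e^{-\int_T^t\alpha}+2\int_T^te^{-\int_s^t\alpha}\,G(s)\,ds
\qquad(t\ge T).
\]
As $G$ is integrable and $\alpha$ is not, the right-hand side tends to $0$ by
dominated convergence.

\section{Other operators and viscosity terms}\label{s4}

In passing from \eqref{raw} to \eqref{key} we discarded the term
$(1-\alpha)\|w\|^2$. This term can take over the role of $\Phi$, so a potential
is not needed. Consider the system
\begin{subequations}\label{gen}
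\begin{align}
 & v(t)\in A(x(t)),\\
 & \lambda\dot x(t)+\dot v(t)+\beta(t)v(t)+\eps(t)x(t)=0,
\end{align}
\end{subequations}
with trajectories and notation as in Section \ref{s2}.

\begin{thm}\label{mono}
Let $A:\HH\rightrightarrows\HH$ be maximal monotone, with
$C=A^{-1}(0)\neq\emptyset$. Let $\lambda>0$, and let $\beta\ge1$ be locally
integrable. If $\eps(t)\to0$ and $\int_0^{+\infty}\eps(t)\,dt=+\infty$, then
every trajectory of \eqref{gen} satisfies $x(t)\to\proj_C0$ and $v(t)\to0$
strongly.
\end{thm}

\begin{proof}
The zero set $C$ of a maximal monotone operator is closed and convex. Define $p$
and $h$ as before. Monotonicity gives $\langle w,x-p\rangle\ge0$, so
$h\ge\|x-p\|^2+\|w\|^2$, and again it suffices to prove that $h\to0$. Now
$\dot y=-\beta w-\alpha x$. Compared with \eqref{ydot}, this adds to $\dot h$ the
term $-2(\beta-1)\langle w,y-p\rangle\le0$. Therefore \eqref{raw} remains true,
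and for almost every $t$ with $\alpha(t)\le\frac12$,
\begin{equation}\label{key2}
\dot h+\alpha h\le\alpha\bigl(\|p\|^2-\|x\|^2\bigr)-\tfrac12\mu^2\|v\|^2
+\alpha^2\|p\|^2 .
\end{equation}

Fix $\delta>0$ and let $B$ be as in the proof of Theorem \ref{main}. There is
$c>0$ such that $\|u\|\ge c$ whenever $z\in B$ and $u\in A(z)$. Otherwise, by
weak compactness, we could find $z_n\rightharpoonup z\in B$ and $u_n\in A(z_n)$
with $u_n\to0$. Passing to the limit in $\langle b-u_n,a-z_n\rangle\ge0$ would
give $\langle b,a-z\rangle\ge0$ for all $(a,b)$ in the graph of $A$. By
maximality $z\in C$, contradicting $B\cap C=\emptyset$.

Choose $T$ such that $\alpha\le\frac12$ and
$\alpha\|p\|^2\le\min\{\delta,\frac12\mu^2c^2\}$ on $[T,+\infty[$. For $t\ge T$,
the right-hand side of \eqref{key2} is at most $\alpha\delta$ if $x(t)\in B$, and
at most $2\alpha\delta$ if $x(t)\notin B$. Thus \eqref{end} holds, and $h\to0$.
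\end{proof}

\begin{rem}
Taking $A=\partial\Phi$, $\beta=1+\eps$, and the control $\lambda\eps$ in place
of $\eps$, we recover the second selection result of Abbas
\cite[Theorem 4.1]{Ab}.
\end{rem}

\begin{rem}
For the flow $-\dot u\in A(u)+\eps u$, these two conditions on $\eps$ do not
ensure convergence, as a counterexample in \cite{CPS} shows. In discrete time,
their analogues do suffice for the Halpern-type proximal point method with
proximal parameters tending to infinity \cite{KT,Xu}.
\end{rem}

\section{Perspective}\label{s5}

Two situations are not covered by the computation above.
\begin{enumerate}
\item If $\lambda$ depends on time, as in \cite{AS}, then \eqref{ydot} acquires
the term $\dot\mu v$, and $\alpha=\eps/\lambda$ need not tend to zero.
\item For the sum of a maximal monotone operator and a cocoercive one, with the
Newton correction applied to the first only, $v$ need not vanish at equilibrium,
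and $h$ would have to be recentered.
\end{enumerate}

\end{document}
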